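# Hindsight Is Not Needed: Attaining the Finite Calibration Benchmark Online with Outcome Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly calibrated experts can guarantee a decision maker more than the conditional-mean relaxation does. That guarantee is computed in hindsight from integer counts. We show that it can be earned online, on arbitrary sequences, when outcomes are revealed after each decision. For $n$ experts with at most $m$ reports each, $T$ binary outcomes, and a fixed finite payoff table, regret against the finite robust value can be held to

$$\widetilde O\big(\min\{n\sqrt{mT},\ \sqrt{nmT}+(nm)^4\}\big).$$

Learning each forecast profile separately gives a bound exponential in $n$. For classification with $n\ge2$, $m\ge4$ and $T\ge16m^2$, we prove a lower bound of order $\min\{T,\sqrt{nmT}+n^2m\}$ on exactly calibrated sequences. In that setting the bounds agree up to logarithms when $n$ is fixed, when $T\ge(nm)^7$, and when $T\le n^2m$. Our learners are not computationally efficient. Under the learning-with-errors assumption, every polynomial-time learner is held to about half of the outcomes on some sequences where calibration determines them all.

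## 1 Finite benchmarks and online decisions

Let $n\ge1$ and $m,T\ge2$. Each of $n$ experts gives a daily forecast $p_{it}\in[0,1]$ of an outcome $y_t\in\{0,1\}$, using at most $m$ distinct reports over $T$ days. A *bin* is the set of days on which one expert gives one report. The experts are *exactly calibrated* if each bin's frequency of positive outcomes equals its report.

Number each expert's reports in order of first appearance, so that day $t$ has a profile $s_t\in[m]^n$. Let $\phi(s)\in\{0,1\}^{nm}$ indicate the $n$ bins of profile $s$. The outcome sequences with the realized bin counts form the set

$$Z=\Big\{y'\in\{0,1\}^T:\ \sum_t y'_t\,\phi(s_t)=\sum_t y_t\,\phi(s_t)\Big\}.$$

Take a finite action set and payoffs $u(a,y)\in[0,1]$. Write $u_y(x)$ for the expected payoff of a mixed action $x$. *Classification* means $u(a,y)=\mathbf 1\{a=y\}$ with $a\in\{0,1\}$. The finite robust value is

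$$V_{\rm fin}=\max_x\ \min_{y'\in Z}\ \sum_t u_{y'_t}(x_{s_t}), \tag{1}$$

where $x$ assigns a mixed action to every profile. Allowing $y'\in[0,1]^T$, with payoffs extended affinely, defines $V_{\rm mean}\le V_{\rm fin}$.

Under exact calibration these are the two values compared by Somu [1]. If the realized outcomes satisfy calibration only within a tolerance, every element of $Z$ does too. Hence (1) is at least the binary-sequence benchmark of Guo, Li, and Mu [2, Definition 2], for every such tolerance.

A *learner* knows $n,m,T$ and $u$. On day $t$ it sees the forecasts, chooses a mixed action $\hat x_t$, and then observes $y_t$. Its regret is

$$V_{\rm fin}-\sum_t u_{y_t}(\hat x_t).$$

Somu showed that $V_{\rm fin}$ can exceed $V_{\rm mean}$ already with three experts and five days. This raises the question whether the excess is usable information or an artifact of seeing every forecast in advance. Running Hedge separately on each profile, as in [2, Theorem 3], gives regret of order $\sqrt{m^nT}$. That bound says nothing until the horizon is exponential in $n$. Competing with $V_{\rm mean}$ does not help either, since the two values can differ by almost $T/2$ (Proposition 11).

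## 2 The cost of attaining the finite value

The notation $\widetilde O$ hides constants and fixed powers of $\log(nmT)$. Logarithms are natural unless a base is shown.

**Theorem 1.** *Suppose that outcomes are revealed after each day and that computation is unrestricted.*

*(a) Some learner has regret $\widetilde O\big(\sqrt{nmT}+(nm)^4\big)$ on every sequence, with constants independent of the payoff.*

*(b) Some learner has regret $\widetilde O\big(n\sqrt{mT}\big)$ on every sequence, with a constant depending only on the payoff.*

*(c) For classification with $n\ge2$, $m\ge4$ and $T\ge16m^2$, every learner has regret $\Omega\big(\min\{T,\sqrt{nmT}+n^2m\}\big)$ on some exactly calibrated sequence. This holds even if the possible reports are announced in advance.*

The three parts are proved in Sections 4, 5 and 6. For three experts, in the setting of (c), the optimal regret is $\sqrt{mT}$ up to logarithms.

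The theorem also limits what uninformed experts can achieve. They can pass an asymptotic calibration test [3], but they cannot manufacture a large finite value. Indeed, suppose that the outcomes are independent fair coins and that reports depend only on earlier outcomes. Every learner then classifies $T/2$ days correctly on average, so $\mathbb E V_{\rm fin}\le T/2+\widetilde O(n\sqrt{mT})$.

We first restate the problem combinatorially. Put

$$\sigma_t=2y_t-1,\qquad v_t=\sigma_t\,\phi(s_t).$$

Call a set $W$ of days *balanced* if $\sum_{t\in W}v_t=0$. The elements of $Z$ are exactly the sequences obtained by flipping the outcomes on a balanced set. A disjoint union of balanced sets is balanced. For weights $c\in[-1,1]^T$ and scores $h\in\mathbb R^T$, define

$$M(c)=\max_{W\text{ balanced}}\ \sum_{t\in W}c_t,\qquad D_c(h)=\sum_t\,(c_t-\sigma_th_t)_+.$$

**Lemma 2.** *There are $\beta\in[1/2,1)$ and a map $\xi$ from real scores to mixed actions, both depending only on $u$, with the following property. For every sequence there is $c\in[-1,1]^T$ such that, for all $h\in\mathbb R^T$,*

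$$V_{\rm fin}-\sum_t u_{y_t}(\xi(h_t))\le\beta D_c(h)-M(c). \tag{2}$$

*Proof.* Deleting duplicate and weakly dominated actions leaves $V_{\rm fin}$ unchanged. Put $d(x)=u_1(x)-u_0(x)$. For $z$ in the range of $d$, let $\xi(z)$ maximize $u_0$ subject to $d=z$. Outside that interval use its nearest endpoint.

On the interval, $u_0(\xi(z))$ is piecewise linear, and each piece joins two pure actions. Neither action dominates the other, so the piece has slope $-q$ for some $0<q<1$. The corresponding slope of $u_1(\xi(z))$ is $1-q$. Let $\beta$ be the largest of these numbers $q$ and $1-q$, or $1/2$ if only one action remains. For all real $z,z'$,

$$u_y(\xi(z))-u_y(\xi(z'))\le\beta\big((2y-1)(z-z')\big)_+. \tag{3}$$

Let $x$ attain (1), and set $z_t=d(x_{s_t})$ and $c_t=\sigma_tz_t$. Flipping day $t$ lowers the payoff of $x$ by $c_t$. Therefore

$$V_{\rm fin}=\sum_tu_{y_t}(x_{s_t})-M(c)\le\sum_tu_{y_t}(\xi(z_t))-M(c).$$

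Now apply (3) on each day. $\square$

The same proof applies to $V_{\rm mean}$, with $M(c)$ replaced by its linear relaxation. By duality, that relaxation is the minimum of $D_c(h)$ over *additive* scores $h_t=\langle\lambda,\phi(s_t)\rangle$. Thus some additive score earns at least $V_{\rm mean}$ on the realized outcomes; compare [4]. The upper bounds need a substitute for this dual in the integer problem.

We use two standard guarantees for exponential weights over $H$ strategies with losses in $[0,1]$ [5, Theorems 2.2 and 2.4]. If the best strategy has total loss $L^*$, suitable learning rates give total loss at most

$$L^*+\sqrt{(T/2)\log H}\qquad\text{and}\qquad 2(L^*+\log H), \tag{4}$$

respectively.

## 3 Short relations limit prediction errors

Call a list of profiles *dissociated* if no nontrivial $\{-1,0,1\}$-combination of their vectors $\phi(s)$ is zero. Set

$$b=\lceil3n\log_2(2n)\rceil,\qquad B=mb.$$

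**Lemma 3.** *No list of $B$ profiles is dissociated.*

*Proof.* If a bin contains $N$ of the profiles, its coordinate in a subset sum takes at most $N+1$ values. Each expert's $m$ bin sizes add to $mb$. By the arithmetic–geometric mean inequality, there are at most $(b+1)^{nm}$ subset sums. Since $b+1\le3n^2+2<(2n)^3$, this is less than $2^B$. Subtract two equal sums coming from different subsets. $\square$

Define

$$L=\lceil\log_2T\rceil,\qquad \Theta=2^{-L}\mathbb Z\cap[-1,1],\qquad K=\big\lceil B\log_2(m^n|\Theta|+1)\big\rceil.$$

Then $B=\widetilde O(nm)$ and $K=\widetilde O(n^2m)$. A *sign rule* reads pairs $(s_t,\theta_t)\in[m]^n\times\Theta$ in order and outputs a sign after each pair. It never sees an outcome.

**Lemma 4.** *There is a fixed list of at most $(T+1)^K$ sign rules with the following property. Suppose a set $I$ of days satisfies*

$$\sum_{t\in W}\sigma_t\theta_t<0\quad\text{for every nonempty balanced }W\subseteq I\text{ with }|W|\le B. \tag{5}$$

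*Then some listed rule outputs $\sigma_t$ on every day of $I$.*

*Proof.* Let $\mathcal K$ be the family of partial maps $f$ from $[m]^n\times\Theta$ to $\{\pm1\}$ such that, for every nonempty set $U$ of at most $B$ points in the domain of $f$,

$$\sum_{(s,\theta)\in U}f(s,\theta)\,\phi(s)=0\quad\Longrightarrow\quad\sum_{(s,\theta)\in U}f(s,\theta)\,\theta<0.$$

By (5) for two-day sets, no pair occurs in $I$ with both signs. So $I$ defines a partial map, and (5) puts that map in $\mathcal K$.

A family *shatters* a set if every sign assignment on the set extends to a member of the family. No $B$ points are shattered by $\mathcal K$. Indeed, Lemma 3 gives a relation among their profiles. On its support, the relation and its negative cannot both satisfy the strict inequality above. Hence $\mathcal K$ shatters at most $2^K$ sets.

For a subfamily $\mathcal K'$, let $\operatorname{sh}(\mathcal K')$ count its shattered sets. This is at least one if $\mathcal K'$ is nonempty. Given a point $\omega$, let $\mathcal K'_\pm$ consist of the members with value $\pm1$ at $\omega$. A set shattered by either part omits $\omega$ and is shattered by $\mathcal K'$. If both parts shatter it, $\mathcal K'$ also shatters its union with $\{\omega\}$. Thus

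$$\operatorname{sh}(\mathcal K'_+)+\operatorname{sh}(\mathcal K'_-)\le\operatorname{sh}(\mathcal K').$$

Consider the predictor that starts from $\mathcal K$ and predicts the sign with the larger count, breaking ties by $+1$. After an error it keeps only the members with the correct value at the current point. Otherwise it changes nothing. Each error at least halves the count, so it makes at most $K$ errors when run on $I$.

For each $E\subseteq[T]$ with $|E|\le K$, define a sign rule that simulates this predictor. On days of $E$ it reverses the prediction and updates as after an error. On other days it follows the prediction and does not update. The rule whose $E$ is the true error set is correct throughout $I$. $\square$

With all $\theta_t=0$, the lemma already covers sequences whose outcomes are determined by the bin counts. The next two sections handle sequences with many balanced sets.

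## 4 A reserve of days repairs the relaxation

We express profiles through a few earlier profiles and relax the problem in those new coordinates. A small reserve of days then corrects the rounding error exactly.

**Theorem 5.** *Some learner has, on every sequence, regret at most*

$$\sqrt{(BT/2)\log(4T^3)}+8B^4+4K\log(T+1).$$

*Proof.* We define at most $(4T^3)^B$ strategies that produce scores online. We then show that, for every sequence and every $c\in[-1,1]^T$, one of them satisfies

$$D_c(h)\le M(c)+8B^4+4K\log(T+1). \tag{6}$$

The theorem follows from (2) and the first bound in (4).

*The strategies.* A strategy specifies anchor days $t_1<\dots<t_k$ with $0\le k<B$, and a vector $\lambda\in(T^{-1}\mathbb Z\cap[-T,T])^k$. Day $t$ is *represented* if

$$\phi(s_t)=\sum_{j:\,t_j\le t}r_{tj}\,\phi(s_{t_j})\qquad\text{for some }r_{tj}\in\{-1,0,1\}.$$

In that case take the lexicographically first representation and put $r_{tj}=0$ when $t_j>t$. The score is $\langle\lambda,r_t\rangle$ clipped to $[-1,1]$.

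On unrepresented days, the score is a weighted average of the sign rules of Lemma 4, run with all $\theta_t=0$. The weights are exponential weights for the errors on earlier unrepresented days, tuned for the second bound in (4).

*The reserve.* Fix a sequence. Choose a maximal family of disjoint nonempty balanced sets of size at most $B$, and call them *packets*. The days outside all packets satisfy (5) vacuously.

Form $B^2$ layers in turn. For each layer, choose a maximal set of days that lie in distinct unreserved packets and have dissociated profiles. Reserve their packets as the layer. By Lemma 3, a layer has at most $B^2$ days, so at most $B^4$ days are reserved.

Let $F$ be the union of the packets that remain unreserved. We claim:

$$\text{for }t\in F\text{ and either sign, every layer has a subset }A\text{ with }\sum_{i\in A}v_i=\pm\phi(s_t). \tag{7}$$

By maximality, adding $t$ to the days chosen for the layer creates a relation with a nonzero coefficient at $t$. Thus $\pm\phi(s_t)=\sum_i\epsilon_iv_i$ over the chosen days, with $\epsilon_i\in\{-1,0,1\}$. If $\epsilon_i=1$, put day $i$ in $A$. If $\epsilon_i=-1$, put the rest of its packet in $A$; that set sums to $-v_i$. The packets are disjoint, which proves (7).

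Now scan $F$ in time order, and make a day an anchor whenever this keeps the anchor profiles dissociated. There are $k<B$ anchors, and every day of $F$ is represented.

*Represented days.* Let $R$ be the set of represented, unreserved days. Consider

$$\Lambda=\max\Big\{\sum_{t\in R}c_tq_t:\ q\in[0,1]^R,\ \Big\|\sum_{t\in R}q_t\sigma_tr_t\Big\|_1\le1\Big\}.$$

Fix the $k$ coordinates of $\sum_{t\in R}q_t\sigma_tr_t$ at an optimum and pass to an optimal vertex of the resulting polytope. This vertex has at most $k$ fractional entries. Its set $W=\{t:q_t=1\}$ has $c$-weight at least $\Lambda-B$. Moreover, the integer vector $e=\sum_{t\in W}\sigma_tr_t$ satisfies $\|e\|_1\le1+k^2\le B^2$.

We have $\sum_{t\in W}v_t=\sum_je_j\phi(s_{t_j})$. This is a sum of at most $B^2$ terms $\pm\phi(s_{t_j})$. By (7), each term can be cancelled using its own layer. Adding those days to $W$ gives a balanced set, so

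$$\Lambda\le M(c)+B+B^4.$$

Linear programming duality gives

$$\Lambda=\min_{\lambda\in\mathbb R^k}\Big\{\|\lambda\|_\infty+\sum_{t\in R}\big(c_t-\sigma_t\langle\lambda,r_t\rangle\big)_+\Big\}.$$

Since $\Lambda\le T$, a minimizer has $\|\lambda\|_\infty\le T$. Rounding it to the grid changes the sum by at most $B$, and clipping the scores does not increase any term. The days of $R$ therefore contribute at most $M(c)+2B+B^4$ to $D_c(h)$. Represented reserved days contribute at most $2B^4$.

*Unrepresented days.* Each such day is reserved or lies outside all packets. By Lemma 4, some sign rule errs on at most $B^4$ of them. Also $(c_t-\sigma_th_t)_+\le1-\sigma_th_t$, which is twice the weight of the erring rules. By (4), these days contribute at most $4B^4+4K\log(T+1)$.

Adding the three contributions and using $2B\le B^4$ proves (6). $\square$

This proves Theorem 1(a).

## 5 A price process replaces duality

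At short horizons the reserve is too costly. We avoid it by using the strict inequality $\beta<1$ in (2). Call a rule for producing scores *outcome-blind* if its score on day $t$ depends only on $s_1,\dots,s_t$.

**Lemma 6.** *There is a fixed list $\mathcal G$ of at most $(T+1)^{KL}$ outcome-blind rules with scores in $[-1,1]$ and the following property. Suppose numbers $w_t\le1$, $t\in I$, satisfy $\sum_{t\in W}w_t\le0$ for all balanced $W\subseteq I$. Then some $g\in\mathcal G$ has $\sigma_tg_t\ge w_t-1/T$ for all $t\in I$.*

*Proof.* A rule is specified by $L$ sign rules from Lemma 4. Start with $g^0_t=0$. For $j=1,\dots,L$, feed $\theta_t=g^{j-1}_t$ to the $j$th sign rule, and add $2^{-j}$ times its output to $g_t^{j-1}$ to obtain $g^j_t$. All these values lie in $\Theta$. The final score is $g^L_t$.

We choose the sign rules so that $\sigma_tg^j_t\ge w_t-2^{-j}$ on $I$. This holds for $j=0$. At stage $j$, the set

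$$I_j=\{t\in I:\sigma_tg^{j-1}_t<w_t\}$$

satisfies (5), so we may choose a sign rule that is correct on it. On $I_j$ the signed score rises by $2^{-j}$, which gives the required bound. On $I\setminus I_j$ it starts at or above $w_t$ and falls by at most $2^{-j}$. $\square$

**Theorem 7 (Approximate integer duality).** *For $0<\eta\le1/8$ there is a list $\mathcal H$ of outcome-blind rules, depending only on $n,m,T,\eta$, with*

$$\log|\mathcal H|=O(\eta^{-2}K\log^3T),$$

*such that every sequence and every $c\in[-1,1]^T$ satisfy*

$$(1-4\eta)\min_{h\in\mathcal H}D_c(h)\le M(c)+O(\eta^{-5}K\log^4T).$$

*Proof.* Put

$$N=\lceil\eta^{-2}\log T\rceil,\qquad J=N(2N+1),\qquad z=\frac2\eta\big(1+J\log|\mathcal G|\big).$$

Let $\mathcal H$ consist of the daily medians of $2N+1$ members of $\mathcal G$, with repetition allowed. Its size is as stated. Fix the sequence and $c$, and set

$$\lambda=\frac{M(c)+z+1}{1-3\eta}.$$

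We repeatedly divide the budget $\lambda$ among the days as prices. The process yields either a balanced set heavier than $M(c)$, which is impossible, or a good median rule.

*Runs.* Each day has a load $\ell_t$, initially zero. At the start of round $j$, define

$$\Phi_j=\sum_t(1+\eta)^{\ell_t},\qquad\pi^j_t=\lambda(1+\eta)^{\ell_t}/\Phi_j.$$

A rule $g^{(j)}\in\mathcal G$ is selected. Day $t$ *fails* in this round if

$$\sigma_tg^{(j)}_t<c_t-\pi^j_t-1/T.$$

The load of each failing day increases by one. Stop when some load reaches $N$, or after $J$ rounds. Call the run *saturated* if a load reaches $N$. A run is determined by its selected rules, so there are at most $|\mathcal G|^J$ runs.

Let $Q_j$ be the total price of the days failing in round $j$, and let $Q=\sum_jQ_j$. We have $\Phi_1=T$ and $\Phi_{j+1}=\Phi_j(1+\eta Q_j/\lambda)$. A saturated run ends with potential at least $(1+\eta)^N$. It therefore satisfies

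$$\eta Q/\lambda\ge N\log(1+\eta)-\log T\ge\eta N(1-2\eta). \tag{8}$$

*Tickets.* Give each day an independent uniform ticket $\tau_t\in[N]$. For a fixed run, let $X_t$ be the price of day $t$ at its $\tau_t$th failure, or zero if that failure does not occur. The $X_t$ are independent, and their sum has mean $Q/N$. They lie in $[0,2]$, because a day priced at $2$ or more cannot fail.

Convexity gives $\mathbb Ee^{-\eta X_t/2}\le\exp\big(-(1-e^{-\eta})\mathbb EX_t/2\big)$. Since $1-e^{-\eta}\ge\eta(1-\eta)$, Markov's inequality shows that

$$\sum_tX_t\ge(1-\eta)Q/N-z \tag{9}$$

fails with probability at most $e^{-\eta z/2}<|\mathcal G|^{-J}$. Fix tickets for which (9) holds for every run simultaneously.

*A particular run.* Initially no day is used. In round $j$, offer the unused days with $\tau_t=\ell_t+1$. Among the balanced subsets of the offered days, choose $W_j$ to maximize $\sum_{t\in W_j}(c_t-\pi^j_t)$, and mark its days as used.

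No balanced subset of the remaining offered days has positive weight, since it could have been added to $W_j$. Lemma 6, with $w_t=c_t-\pi^j_t$, supplies a rule $g^{(j)}$ under which none of these remaining days fails. Select that rule.

Suppose day $t$ has its $\tau_t$th failure in round $j$. It was used in some round $j'\le j$, for otherwise it would be a remaining offered day in round $j$. Its load was $\tau_t-1$ at the start of both rounds, and $\Phi_{j'}\le\Phi_j$. Hence $\pi^{j'}_t\ge\pi^j_t=X_t$.

The sets $W_j$ are disjoint and balanced, and each does at least as well as the empty set. Consequently

$$M(c)\ge\sum_j\sum_{t\in W_j}c_t\ge\sum_j\sum_{t\in W_j}\pi^j_t\ge\sum_tX_t.$$

If this run were saturated, (8) and (9) would give $M(c)\ge(1-3\eta)\lambda-z=M(c)+1$. So the run lasts $J$ rounds, and each day fails fewer than $N$ times.

*The median.* Over the whole run, the potential grows by a factor of at most $(1+\eta)^N$. Divide the rounds into $N$ consecutive blocks of length $2N+1$. In some block it grows by a factor of at most $1+\eta$.

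Let $\bar\pi_t$ be the largest price of day $t$ in that block. Bound each numerator $(1+\eta)^{\ell_t}$ by its value at the end of the block, and each denominator $\Phi_j$ by its value at the start. This gives $\sum_t\bar\pi_t\le(1+\eta)\lambda$.

Let $h$ be the median of the rules selected in the block. Every day avoids failure in a majority of those rounds, so $\sigma_th_t\ge c_t-\bar\pi_t-1/T$. Thus $D_c(h)\le(1+\eta)\lambda+1$. Since $(1-4\eta)(1+\eta)\le1-3\eta$,

$$(1-4\eta)D_c(h)\le M(c)+z+2.$$

Finally, $z=O(\eta^{-5}K\log^4T)$. $\square$

*Proof of Theorem 1(b).* Take $\eta=(1-\beta)/4$. By Lemma 2 and Theorem 7, on every sequence some $h\in\mathcal H$ earns at least $V_{\rm fin}-\widetilde O(n^2m)$. Also $\log|\mathcal H|=\widetilde O(n^2m)$. By (4), the regret is $\widetilde O(n\sqrt{mT}+n^2m)$. It never exceeds $T$, and $\min\{T,n^2m\}\le n\sqrt{mT}$. $\square$

Because the listed rules are outcome-blind, most of the feedback can be dropped.

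**Corollary 8.** *Fix the payoff. Suppose each outcome is revealed independently with a known probability $\rho>0$. Some learner has expected regret $\widetilde O(n\sqrt{mT/\rho})$ on every fixed sequence.*

*Proof.* Label-efficient exponential weights has expected regret at most $\sqrt{2T\log|\mathcal H|/\rho}$ against the list [6]. Use this bound in place of (4). $\square$

Thus an expected $\widetilde O(n^2m/\varepsilon^2)$ observed outcomes suffice for regret $\varepsilon T$, provided the horizon is at least that long.

## 6 Lower bounds on exactly calibrated sequences

We construct an initial segment and then append days to make the experts exactly calibrated.

**Lemma 9.** *Let $n\ge2$, and take $T_0$ days with all reports in $(0,1)$. Suppose each expert, considered alone, can be made exactly calibrated by adding at most $A$ positive and $A$ negative days to its bins. For any $T\ge T_0+4A$, the segment extends to an exactly calibrated sequence of length $T$, using only the additional reports $0$ and $1$. For classification, the extension increases $V_{\rm fin}$ by exactly $T-T_0$.*

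*Proof.* Append $A$ positive and $A$ negative days on which expert 1 reports the outcome. Each other expert places the days it needs in its bins and reports the outcome on the rest. Append a second such block, in which expert 1 repairs its bins in the same way and all others report the outcome. On any further days, all reports and outcomes are zero.

Every appended day lies in a bin with report $0$ or $1$, so its outcome is forced. Subtracting these outcomes leaves the original bin counts. The appended profiles differ from the original ones and identify their outcomes, which gives the stated increase. $\square$

A learner earns at most $T-T_0$ on the appended days, so extending a segment cannot reduce regret.

**Theorem 10.** *Let $n\ge2$, $m\ge4$ and $T\ge16m^2$, and put $T_1=\lfloor T/18\rfloor$. There is a set of $m$ reports such that every classification learner has regret at least*

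$$\max\Big\{\tfrac14\sqrt{T_1\min\{T_1,\,n(m-3)\}},\ \ \tfrac12\min\Big\{T_1,\,(m-3)\tbinom n2\Big\}\Big\}$$

*on some exactly calibrated sequence using those reports.*

*Proof.* Put $k=m-2$, and use the reports $0$, $1$ and $p_j=(k+j)/(3k)$ for $j\in[k]$. A bin with report $p_j$ and $N$ days can be completed to an exactly calibrated bin of size $3k\lceil N/k\rceil$. Both required outcome counts are then integers between $N$ and $2N+2k$. Lemma 9 applies with $A=2T_0+2k^2$ to every segment of length $T_0\le T_1$, since $9T_0+8k^2\le T$.

In both segments below, each outcome is a fresh fair coin tossed after the day's profile is chosen. Every learner therefore earns $T_0/2$ on average. It suffices to bound the expected finite value.

For the first bound, put $d=\min\{T_1,n(k-1)\}$. Choose $d$ distinct profiles that differ from $(p_1,\dots,p_1)$ in exactly one coordinate. Present each $r=\lfloor T_1/d\rfloor$ times. Each profile has a bin to itself, so its count is determined. A sum of $r$ fair signs has expected absolute value at least $\sqrt{r/2}$. Predicting each profile's majority thus gives

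$$\mathbb EV_{\rm fin}-T_0/2\ge d\sqrt{r/8}\ge\tfrac14\sqrt{dT_1}.$$

For the second bound, we construct bin weights $w_{ij}$, with $w_{i1}=0$, such that $\langle w,v_t\rangle>0$ on every day. Treat $j=2,\dots,k$ separately, and for each $j$ proceed through $i=1,\dots,n$. Suppose $w_{1j},\dots,w_{i-1,j}$ have been chosen with distinct subset sums.

For $U\subseteq[i-1]$, consider the profile in which the experts of $U\cup\{i\}$ report $p_j$ and the others report $p_1$. Its weight will be $w_{ij}+\sum_{l\in U}w_{lj}$. The sign of this weight compares $w_{ij}$ with one of $2^{i-1}$ distinct thresholds. Run $i-1$ steps of binary search among these thresholds, presenting one profile per day and using its outcome as the answer. Any answers leave a nonempty open interval for $w_{ij}$. Choose a point in it that keeps all subset sums distinct.

This produces $(k-1)\binom n2$ days. Keep at most the first $T_1$. Since $\langle w,v_t\rangle>0$ on all of them, no nonempty set is balanced, and $V_{\rm fin}=T_0$. The expected regret is $T_0/2$. $\square$

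This proves Theorem 1(c).

## 7 Additive and efficient rules fall short

The learners above search exponentially large lists. The following construction shows why additive scores cannot replace those lists and, conditionally, why no efficient method can.

Let $T$ be large, $T_0=T-\lceil T^{3/4}\rceil$ and $r=\lceil T^{1/3}\rceil$. Let $q$ be a power of two. Given $z_1,\dots,z_{T_0}\in\mathbb Z_q^k$, draw independent fair signs $\sigma_t$. Use $n=k\log_2q$ experts, one for each binary digit of $\sigma_tz_t\bmod q$. An expert reports $1/2$ if its digit is zero and $(r+1)/(2r)$ if it is one.

Suppose some $\theta\in\mathbb Z_q^k$ and integer $\Gamma$ satisfy

$$\langle\theta,z_t\rangle\bmod q\in\{1,\dots,\Gamma\}\ \text{ for all }t,\qquad\Gamma T_0<q. \tag{10}$$

For a balanced set $W$, combining the bin equations with powers of two gives $\sum_{t\in W}\sigma_t(\sigma_tz_t)\equiv0$. Hence $\sum_{t\in W}\langle\theta,z_t\rangle\equiv0\pmod q$, and (10) forces $W$ to be empty.

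Suppose also that

$$\Big|\sum_{t\text{ in the bin}}\sigma_t\Big|\le T^{2/3}\quad\text{for every bin.} \tag{11}$$

For a bin of size $N$, let $N'$ be the least multiple of $2r$ with $(1-1/r)N'\ge N+T^{2/3}$. At size $N'$, both calibrated outcome counts are integers at least as large as the present counts. Also $N'-N=O(T^{2/3})$. By Lemma 9, conditions (10) and (11) therefore give an exactly calibrated sequence of length $T$ with $m=4$ and $V_{\rm fin}=T$.

**Proposition 11.** *For every $\varepsilon\in(0,1/2)$ and all large $T$, there is an exactly calibrated classification instance with $n=O_\varepsilon(\log T)$, $m=4$ and $V_{\rm fin}=T$ on which every rule $\mathbf 1\{\langle\lambda,\phi(s_t)\rangle\ge\gamma\}$ is correct at most $(1/2+\varepsilon)T$ times. Moreover, $V_{\rm mean}\le(1/2+\varepsilon)T$.*

*Proof.* Take $T<q\le2T$, and draw the $z_t$ independently and uniformly subject to having coordinate sum $1$. Then (10) holds with $\theta=(1,\dots,1)$ and $\Gamma=1$. Given either value of $\sigma_t$, any $k-1$ digits are independent and uniform. For $k\ge2$, Hoeffding's inequality gives (11) with probability $1-o(1)$.

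By [7, Theorem 1.2], if $k-1\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$, the mean of any $\pm1$-valued halfspace under such a distribution is within $\varepsilon$ of its uniform mean. Fix such a $k$. Every threshold rule then has expected accuracy at most $1/2+\varepsilon/2$ on each initial day. Halfspaces have VC dimension $n+1=O_\varepsilon(\log T)$, so with probability $1-o(1)$ all their empirical accuracies are within $o(1)$ of their expectations. The appended days add $o(T)$.

By the remark after Lemma 2, some additive score earns at least $V_{\rm mean}$. For classification, playing $\xi(h_t)$ amounts to comparing $h_t$ with a uniform threshold in $[-1,1]$. The payoff of that score is thus an average of payoffs of threshold rules. $\square$

We now assume decisional learning with errors (LWE) [8] in the following form. Let $q(k)$ be any efficiently computable, polynomially bounded power of two. Draw a uniform secret $\zeta\in\mathbb Z_q^{k-1}$. Then polynomially many samples $(\alpha,\langle\alpha,\zeta\rangle+e)$, with $\alpha$ uniform and $e$ a rounded Gaussian of standard deviation $\sqrt k$, are computationally indistinguishable from uniform samples.

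**Theorem 12.** *Assume LWE in this form, and fix an integer $a\ge3$. Consider any randomized classification learner running in time polynomial in $n$ and $T$. For all large $k$, there is an exactly calibrated sequence with*

$$T=k^a,\qquad n=O_a(k\log k),\qquad m=4,\qquad V_{\rm fin}=T$$

*on which the learner's expected payoff is at most $(1/2+o(1))T$.*

*Proof.* Let $q$ be the least power of two exceeding $(2k+1)T$. Use

$$z_t=(\alpha_t,\ \langle\alpha_t,\zeta\rangle+e_t+k+1).$$

With probability $1-o(1)$, all $|e_t|\le k$. Then (10) holds with $\theta=(-\zeta,1)$ and $\Gamma=2k+1$.

If the $z_t$ were independent and uniform, the profiles would be independent of the signs. Condition (11) would hold with probability $1-o(1)$, and the learner would be correct on a uniformly chosen initial day with probability $1/2$. Both events can be tested in polynomial time given the $z_t$. Under LWE their probabilities therefore change by $o(1)$.

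Conditioning on (10) and (11) changes the learner's expected payoff by $o(T)$. Choose a segment satisfying both conditions on which its payoff is at most the conditional average. Append the remaining $o(T)$ days by Lemma 9. $\square$

For these parameters, Theorem 1(b) gives a learner that is correct on all but $o(T)$ days. The obstruction is therefore purely computational.

## 8 Context and status

Guo, Li, and Mu [2] introduced the benchmark and its online study. Their forecast-only algorithm assumes profiles drawn from a fixed distribution, and they show that arbitrary orderings prevent sublinear regret without outcomes. Somu [1] separated the finite value from its relaxation. General proximity bounds for integer programs [9] limit that gap to $(nm)^{O(nm)}$. To our knowledge, Theorem 1 is the first sublinear regret guarantee for the finite value that is polynomial in both $n$ and $m$.

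Several tools come from earlier work:

- Balsubramani and Freund [4] derived clipped additive rules for a related game with continuous labels.
- Lemma 4 applies the shattered-set counting of Alon, Hanneke, Holzman, and Moran [10] for partial concepts. Guessing the error days follows Ben-David, Pál, and Shalev-Shwartz [11].
- Dissociated sets are standard in additive combinatorics, and the reserve is a use of the absorbing method [12].
- Theorem 7 uses exponential prices as in fractional packing algorithms [13], and majority voting as in boosting [14].
- The binary search in Theorem 10 adapts the quadratic lower bound for learning threshold gates [15].
- Theorem 12 uses the accumulation of small errors that underlies Regev's cryptosystem [8].

The new steps are the passage from the integer robust value to these tools, the approximation results (6) and Theorem 7, and the exactly calibrated hard instances.

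Three limits remain. For $n^2m<T<(nm)^7$, the bounds in Theorem 1 can differ by a factor of up to $\sqrt n$ beyond logarithms. The lower bound is proved only for classification and in the stated parameter range. Theorem 12 is conditional on LWE and uses a growing number of experts.

## References

[1] A. Somu. *Five Days Are Enough: A Sharp Finite-Sample Gap in Calibrated Forecast Aggregation*. Manuscript.

[2] X. Guo, Y. Li, and Y. Mu. *Robust Aggregation of Calibrated Forecasts*. arXiv:2606.31020, 2026.

[3] D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85(2), 1998.

[4] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015. arXiv:1503.01811.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

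[7] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8), 2010. arXiv:0902.3757.

[8] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[9] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

[10] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021. arXiv:2107.08444.

[11] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[12] V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing*, 15, 2006.

[13] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2), 2007.

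[14] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

[15] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1. MIT Press, 1994.
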